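\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[textwidth=16cm,textheight=23cm]{geometry}
\theoremstyle{definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{\textit{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax numerical designs for the calibration of computer codes\\ from many field measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a computer code is expensive, its parameters are usually calibrated through a Gaussian process emulator. For fixed field data, the resulting surrogate posterior distribution is known to approach the actual one as the numerical design fills the input space. This does not tell how many runs $M$ are needed for $n$ field measurements. We answer this question for a code without discrepancy that has $d$ control variables, $p$ identifiable parameters and Mat\'ern smoothness $\nu>2$. We determine the minimax Kullback--Leibler error up to constant factors, jointly in $M$, $n$ and the noise level, over a range of budgets that contains the transition to consistency. A one-shot design is uniformly consistent only if $M\gg n^{(d+p)/(2\nu+d)}$. Choosing the parameter values sequentially lowers the threshold to $n^{d/(2\nu+d)}$. A randomized correction lowers it to $n^{d/(2\nu+2d)}$, and no procedure does better. Thus $o(\sqrt n)$ runs suffice whatever $p$ is, although one evaluation of the likelihood takes $n$ runs.
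\end{abstract}

\section{Introduction}

A numerical simulator of a physical system typically has two kinds of inputs. Control variables describe the conditions of an experiment, while parameters are unknown and have to be inferred from field measurements. The Bayesian treatment of this calibration problem \citep{KO01} needs many evaluations of the likelihood, each of which runs the code once per measurement. An expensive code is therefore replaced with a Gaussian process emulator (GPE) fitted on $M$ runs. One then obtains a surrogate posterior distribution (SPD) instead of the actual posterior distribution (APD).

\citet[Proposition 1]{Dam18} justified this practice for codes without discrepancy. They proved that the Kullback--Leibler (KL) divergence between the APD and the SPD vanishes with the covering distance of the design. They also argued, by heuristics and simulations, that it is better to choose the runs sequentially, and that a promising parameter value need not be run at every field location. Their proposition gives no rate and does not establish either of these gains.

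Rates were later obtained in Hellinger distance by \citet{ST18}, and extended to estimated hyper-parameters by \citet{Teck20} and to multilevel emulators by \citet{Sal26}. \citet{Helin23} bounded the error in a norm weighted by the APD. For sequential designs, \citet{Kim24} proved Hellinger bounds and \citet{Lar24} proved the convergence of a weighted prediction variance. \citet{Sur24} proposed criteria for selecting control variables and parameters together; see also \citet{Li26} and the review of \citet{Rob26}. The guarantees we know in this line of work hold for a fixed data set. Their constants are not uniform in the number $n$ of measurements, and their unit of cost is an evaluation of the whole forward map, which here means $n$ runs. The large-$n$ theory of \citet{TW15}, which allows a discrepancy, instead assumes that the emulator and its gradient have uniform error $o(n^{-1/2})$. KL bounds for large $n$ exist for Bayesian coresets \citep{Camp24}, but a coreset posterior still calls the exact model at each parameter value.

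In this paper $M$, $n$ and the noise level vary together. We first turn the proposition of \citet{Dam18} into a bound whose constants do not depend on $n$, under essentially the same hypotheses. Our main result concerns Mat\'ern kernels and identifiable parameters. It gives matching upper and lower bounds, without logarithmic gaps, for three classes of procedures: one-shot designs, designs that are sequential in the parameter, and all randomized sequential procedures. The lower bounds apply to any approximation of the APD, whether or not it uses a GPE. The usual SPD is optimal in the first two classes, and a simple correction is optimal in the third. To our knowledge, neither the rates nor the resulting budgets were known.

Several ingredients are borrowed. Refining a design in waves is familiar from history matching \citep{Craig97}. Applying Monte Carlo to an interpolation residual, and proving optimality with bumps of random sign, goes back to the work of \citet{Bak59} on quadrature; see \citet{Nov88}. Correcting a surrogate log-likelihood by a linear term is used by \citet{JLY19} in distributed inference. What is specific here is that the target is a concentrating distribution, and that the same noisy data define this target, drive the design and carry information on the code.

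Section \ref{sec:frame} sets up the problem and states the main results. Section \ref{sec:algo} presents two optimal algorithms, Section \ref{sec:budget} derives the required budgets, and Section \ref{sec:concl} concludes. The proofs are gathered at the end.

\section{Calibration framework}\label{sec:frame}

\subsection{Notations and model}

The code is a function $y$ on $\X\times\T$, with $\X=[0,1]^d$, $\T=[0,1]^p$ and $d,p\ge1$. One run returns one number $y(x,\tau)$. The field measurements at the locations $x_1,\dots,x_n\in\X$ are
\begin{equation}\label{model}
z_i=y(x_i,\theta_0)+\lambda\xi_i,\qquad \xi_i\ \text{i.i.d.}\ \mathcal N(0,1),
\end{equation}
where $\lambda>0$ is known. Expectations refer to \eqref{model} and to any randomization of the procedure. We write
\[
\eps=\lambda/\sqrt n,\qquad \langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(x_i)g(x_i),\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n|f(x_i)|^2 .
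\]
For a function $f$ on $\X\times\T$, we put $f_\theta=f(\cdot,\theta)$ and $f_0=f_{\theta_0}$, and we identify $f_\theta$ with its vector of values at the field locations when convenient. The symbol $\nabla$ always acts on the parameter. For a prior distribution $\pi$, the APD is
\[
\pi_z(\dd\theta)\propto\exp\big(-\|z-y_\theta\|_n^2/(2\eps^2)\big)\,\pi(\dd\theta).
\]
The letters $c$ and $C$ denote positive constants that depend only on $d$, $p$ and the constants in the assumptions in force. They never depend on $n$, $\lambda$ or $M$. We write $f\asymp g$ when $cg\le f\le Cg$.

\subsection{The emulator}

We use a centered Gaussian process with variance $\sigma^2$ and strictly positive definite correlation function $K_\Psi$. The norm of its reproducing kernel Hilbert space (RKHS) is $\|\cdot\|_\Psi$. Given a finite design $\D\subset\X\times\T$, the value of $\Psi$ is selected in an admissible set by any deterministic rule based on the runs, for instance maximum likelihood. Let $\Pi$ be the orthogonal projection of the RKHS onto the functions that vanish on $\D$. The conditional mean and correlation are
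\[
\mu=y-\Pi y,\qquad K_\D(\mathbf v,\mathbf v')=\langle \Pi K_\Psi(\cdot,\mathbf v),\Pi K_\Psi(\cdot,\mathbf v')\rangle_\Psi .
\]
As in \citet{Dam18}, the variance is estimated from the runs by maximum likelihood, which gives \citep[see][]{Kar20}
\begin{equation}\label{sigma}
\hat\sigma^2=\|\mu\|_\Psi^2/|\D|\le\|y\|_\Psi^2/|\D| .
\end{equation}

\subsection{Calibration with the emulator}

Let $V(\theta)$ be the $n\times n$ matrix with entries $\hat\sigma^2K_\D((x_i,\theta),(x_j,\theta))$. The SPD, denoted by $\pi^C$, is the posterior distribution for the prior $\pi$ and the likelihood
\[
z\mid\theta\ \sim\ \mathcal N\big(\mu_\theta,\ \lambda^2I_n+V(\theta)\big).
\]
Our first result allows any prior and any field locations, and it needs no identifiability.

\begin{Prop}\label{P1}
Make the following assumptions:
\begin{enumerate}
\item[A1] $\eps\le1$, and $\theta_0$ belongs to the support of $\pi$;
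\item[A2] $1-K_\Psi(\mathbf v,\mathbf v')\le C_0|\mathbf v-\mathbf v'|^{2\gamma}$ for some $\gamma\in(0,1]$ and all admissible $\Psi$;
\item[A3] $\|y\|_\Psi\le B$ for all admissible $\Psi$.
\end{enumerate}
Let $\D$ be a deterministic design, and let $P\in(0,1]$ satisfy $K_\D((x_i,\theta),(x_i,\theta))\le P^2$ for all $i$ and $\theta$. Put
\[
L=1-\log P-\log\pi\{\theta:\|y_\theta-y_0\|_n\le\eps\}.
\]
If $nP^2L/\lambda^2\le c$, then
\[
\E\,\KL(\pi_z\|\pi^C)\le C\,nP^2L/\lambda^2 .
\]
\end{Prop}
\noindent\textit{Proof.} The difference of the log-likelihoods is bounded under both posterior distributions; the details follow Section \ref{sec:concl}.

\medskip
Assumption A2 holds for the Gaussian and Mat\'ern kernels with range bounded below. A design with small covering distance $h$ admits $P=Ch^\gamma$. For fixed $n$ we thus recover, in mean, the convergence proved by \citet{Dam18}.

\paragraph*{Main result} To obtain exact rates we add four assumptions.
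\begin{enumerate}
\item[A4] $K_\Psi$ is the isotropic Mat\'ern correlation with fixed smoothness $\nu>2$, and its range $\Psi$ lies in a fixed compact subset of $(0,\infty)$.
\item[A5] $\pi$ has a density on $\T$ with values in $[1/C_0,C_0]$.
\item[A6] Every closed cube of side $t$ in $\X$ contains between $nt^d/C_0-1$ and $C_0(nt^d+1)$ field locations.
\item[A7] $\|y_\theta-y_0\|_n\ge\kappa|\theta-\theta_0|$ for all $\theta\in\T$, where $\kappa>0$.
\end{enumerate}
All cubes are parallel to the axes. Under A4, the norms $\|\cdot\|_\Psi$ are uniformly equivalent to the Sobolev norm of order $s=\nu+(d+p)/2$ on $\X\times\T$ \citep[Chapter 10]{Wen05}. They therefore dominate the $C^2$ norm, and A2 holds with $\gamma=1$. Assumption A6 holds for quasi-uniform locations, and A7 is the usual identifiability condition of nonlinear regression.

A \emph{procedure with budget $M$} knows the field locations, $z$, $\lambda$, $\pi$ and an independent random seed. It makes at most $M$ runs, each at an input that may depend on everything seen so far, and returns a probability distribution $Q$ on $\T$. We consider three nested classes:
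\begin{enumerate}
\item \emph{one-shot} procedures, whose design is deterministic and does not depend on $z$;
\item procedures that are \emph{sequential in the parameter}, whose runs take their control variables in a deterministic set of at most $M$ points that does not depend on $z$;
\item \emph{all} procedures.
\end{enumerate}
The minimax risk of class $k$ is
\[
\mathcal R_k(M)=\inf_{\text{class }k}\ \sup_{(y,\theta_0)}\ \E\,\KL(\pi_z\|Q),
\]
where the supremum runs over the pairs that satisfy A3 and A7.

\begin{Prop}\label{P2}
Assume $\eps\le1$ and A4--A6, with $B$ large enough and $\kappa$ small enough in terms of the other constants. Put $n_*=\min(n,\eps^{-d})$ and
\[
\rho_1=\frac n{\lambda^2}M^{-\frac{2\nu+d}{d+p}},\qquad
\rho_2=\frac n{\lambda^2}M^{-\frac{2\nu+d}{d}},\qquad
\rho_3=\frac n{\lambda^2}M^{-\frac{2\nu+2d}{d}}+M^{-\frac{2\nu+d-2}{d}} .
\]
Suppose that $C\le M\le c\,n_*^{1+p/d}$ if $k=1$, and that $C\le M\le c\,n_*$ if $k=2,3$. Then
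\[
\mathcal R_k(M)\asymp\rho_k\quad\text{if }\rho_k\le1,\qquad\qquad \mathcal R_k(M)\ge c\quad\text{if }\rho_k>1 .
\]
\end{Prop}
\noindent\textit{Proof.} The upper bounds follow from Proposition \ref{P3} below and hold for all $B$ and $\kappa$. The lower bounds are proved after Section \ref{sec:concl}.

\paragraph*{A heuristic for the three rates} From now on let
\[
\alpha=\nu+d/2,\qquad \delta=\mu-y .
\]
The APD has width $\eps$, so the design only has to be fine near $\X\times\{\theta_0\}$. A mesh $h$ there gives $\|\delta_0\|_n\le Ch^\alpha$. It costs $h^{-(d+p)}$ runs if $\theta_0$ could be anywhere, and $h^{-d}$ runs once $\theta_0$ has been located. The leading effect of $\delta$ is to shift the posterior by an amount of the order of
\begin{equation}\label{bias}
b(\theta_0),\qquad\text{where}\quad b(\theta)=\langle\delta_\theta,\nabla\mu_\theta\rangle_n\in\R^p .
\end{equation}
This costs $h^{2\alpha}/\eps^2$ in divergence, which explains $\rho_1$ and $\rho_2$. Since $b$ is an average over the field locations, $h^{-d}$ further runs at random locations estimate it with error $h^{\alpha+d/2}$. That gives the first term of $\rho_3$. The second term comes from the interaction of $\nabla\delta$ with the measurement noise.

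\section{Optimal adaptive designs}\label{sec:algo}

Fix an integer $k_*$ with the following property. If a subset of $[0,1]^{d+p}$ meets every closed subcube of side $1/k_*$, then for each polynomial of degree less than $s$, the supremum norm on the cube is at most twice the supremum norm on the subset. Such an integer exists because the supremum norm of these polynomials controls their gradient. For $\tau\in\T$ and $r\in(0,1]$, define nested lattices and a graded design by
\[
\Lambda_l=\frac{2^{-l}}{k_*}\mathbb Z^{d+p}\cap(\X\times\T),\qquad
\mathbf F(\tau,r)=\bigcup_{l\ge0:\ 2^{-l}\ge r}\big\{(x,\tau')\in\Lambda_l:\ |\tau'-\tau|_\infty\le2^{1-l}\big\}.
\]
Level $l$ contributes of the order of $2^{ld}$ points, so $|\mathbf F(\tau,r)|\asymp r^{-d}$. Given a resolution $h\in(0,1)$, put
\[
r_0=h^{d/(d+p)},\qquad r_j=\max(h,r_{j-1}^2),\qquad J=\lceil\log_2(1+p/d)\rceil ,
\]
so that $r_J=h$.

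\bigskip\hrule\smallskip\noindent Algorithm 1\smallskip\hrule\medskip

\noindent\textbf{Initialization.} Fit the GPE on $\D_0=\Lambda_l$, where $l$ is the largest integer with $2^{-l}\ge r_0$.

\smallskip\noindent\textbf{For $j=1,\dots,J$:}

\textbf{Step 1.} Find a minimizer of $\|z-\mu_\theta\|_n$ over $\T$ for the current GPE.

\textbf{Step 2.} Round its coordinates down to multiples of $r_j$, and call the result $\tau_j$.

\textbf{Step 3.} Run the code on $\mathbf F(\tau_j,r_j)$ and fit the GPE on $\D_j=\D_{j-1}\cup\mathbf F(\tau_j,r_j)$.

\smallskip\noindent\textbf{Output.} The SPD $\pi^C$ of the design $\D_J$.
\medskip\hrule

\bigskip\hrule\smallskip\noindent Algorithm 2\smallskip\hrule\medskip

\noindent\textbf{Initialization.} Perform Algorithm 1. Keep its final mean $\mu$, which is not updated again.

\smallskip
\textbf{Step 1.} Find a minimizer $\hat\theta$ of $\|z-\mu_\theta\|_n$ over $\T$.

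\textbf{Step 2.} Draw $M'=\lceil h^{-d}\rceil$ independent uniform indices $i_1,\dots,i_{M'}$ in $\{1,\dots,n\}$.

\textbf{Step 3.} Run the code at the inputs $(x_{i_k},\hat\theta)$ and compute
\[
\hat b=\frac1{M'}\sum_{k=1}^{M'}\big(\mu(x_{i_k},\hat\theta)-y(x_{i_k},\hat\theta)\big)\nabla\mu(x_{i_k},\hat\theta).
\]
\noindent\textbf{Output.} The corrected distribution
\[
\pi^*(\dd\theta)\propto\exp\Big(-\frac{\|z-\mu_\theta\|_n^2}{2\eps^2}+\frac{\hat b\cdot\theta}{\eps^2}\Big)\pi(\dd\theta).
\]
\hrule\bigskip

Ties between minimizers are broken by a fixed measurable rule. Neither algorithm needs to know $B$ or $\kappa$. When $p\le d$, Algorithm 1 has a single adaptive batch.

\begin{Prop}\label{P3}
Assume A1--A7 and $\max(\eps,n^{-1/d})\le h\le c$. Fix $C'>0$, on which $C$ may depend.
\begin{enumerate}
\item[(i)] If $h^\alpha\le C'\eps$, the SPD of any deterministic design with covering distance at most $h$ in $\X\times\T$ satisfies $\E\,\KL(\pi_z\|\pi^C)\le Ch^{2\alpha}/\eps^2$.
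\item[(ii)] If $h^\alpha\le C'\eps$, the output of Algorithm 1 satisfies the same bound.
\item[(iii)] If $h^{\nu+d}\le C'\eps$, the output of Algorithm 2 satisfies
\[
\E\,\KL(\pi_z\|\pi^*)\le C\big(h^{2\nu+2d}/\eps^2+h^{2\alpha-2}\big).
\]
\end{enumerate}
\end{Prop}
\noindent\textit{Proof.} We first treat deterministic designs, and then use the rounding in Step 2 of Algorithm 1 to handle the dependence of the design on $z$. See the last section.

\medskip
Both algorithms make at most $C_1h^{-d}$ runs for some constant $C_1\ge1$. The control variables of Algorithm 1 lie in a fixed lattice, which also has at most $C_1h^{-d}$ points if $C_1$ is large enough. Taking $h=(C_1/M)^{1/d}$ gives the upper bounds of Proposition \ref{P2} for $k=2,3$. A regular grid with $h=CM^{-1/(d+p)}$ gives the case $k=1$.

\begin{Rem}
Proposition \ref{P3} also holds when a constant mean $\hat\beta$ is estimated by maximum likelihood. Its proof only uses that $\mu$ interpolates $y$, that $\|\mu\|_\Psi\le C$ and that $\hat\sigma^2\le C/|\D|$. Here $|\D|\hat\sigma^2=\|\mu-\hat\beta\|_\Psi^2\le B^2$, by comparison with the mean zero, and evaluation at a design point then gives $|\hat\beta|\le2B$.
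\end{Rem}

\section{Simulation budgets}\label{sec:budget}

Fix $\lambda$ and let $n\to\infty$. Under the assumptions of Proposition \ref{P2}, any sequence of budgets $M_n$ satisfies
\[
\mathcal R_k(M_n)\to0\quad\Longleftrightarrow\quad M_n/n^{e_k}\to\infty,
\]
with the exponents below. Indeed, $\rho_k\asymp1$ at $M=n^{e_k}$, this budget is of smaller order than the upper end of the range in Proposition \ref{P2}, and $\mathcal R_k$ is nonincreasing.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline
 & one-shot ($e_1$) & sequential in $\tau$ ($e_2$) & all procedures ($e_3$)\\\hline
general case & $\frac{d+p}{2\nu+d}$ & $\frac d{2\nu+d}$ & $\frac d{2\nu+2d}$\\
$d=p=1$, $\nu=5/2$ & $1/3$ & $1/6$ & $1/7$\\
$d=p=3$, $\nu=5/2$ & $3/4$ & $3/8$ & $3/11$\\\hline
\end{tabular}
\end{center}

The last two rows use the dimensions and the kernel smoothness of the examples in \citet{Dam18}. Sequential design removes $p$ from the exponent, and $e_3<1/2$ in all cases. By contrast, any method that evaluates the exact sum of squares even once spends $n$ runs.

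\section{Conclusion}\label{sec:concl}

We have determined how many runs are necessary and sufficient to recover the APD from $n$ field measurements, and at what rate the KL divergence then decreases. This proves, in the minimax sense, the two gains that motivated \citet{Dam18}: placing runs sequentially, and running the code at only some of the control values. It also shows that randomizing the control values brings a further polynomial gain.

The results have limits. The exact rates need A4--A7 and the absence of discrepancy. For budgets above the range of Proposition \ref{P2}, we only have upper bounds. We count runs and ignore the cost of computing with the emulator. Finally, we prove nothing about the Expected Improvement algorithms of \citet{Dam18}, and we do not know whether their one-at-a-time version attains $\rho_2$.

\section*{Proof of Proposition \ref{P1}}

We start with two general facts and an expansion of the likelihoods, which are used again later. The $L^q$ norm of a random variable is written $\|\cdot\|_{L^q}$.

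\begin{Lem}\label{LKL}
Let $Q_1,Q_2$ have positive densities $q_1,q_2$ with respect to $\pi$. Suppose that $\log(q_2/q_1)$ differs from a bounded function $\Delta$ by a constant. Then
\[
\KL(Q_1\|Q_2)\le\tfrac12\int\Delta^2\,\dd(Q_1+Q_2).
\]
\end{Lem}
\begin{proof}
The sum of the two KL divergences is $\mathcal J=\int(q_2-q_1)\log(q_2/q_1)\,\dd\pi=\int(q_2-q_1)\Delta\,\dd\pi$. The logarithmic mean is at most the arithmetic mean, so $(q_2-q_1)^2\le\frac12(q_1+q_2)(q_2-q_1)\log(q_2/q_1)$. The Cauchy--Schwarz inequality gives $\mathcal J^2\le\mathcal J\cdot\frac12\int\Delta^2(q_1+q_2)\,\dd\pi$.
\end{proof}

The next lemma is the standard chaining bound for Gaussian processes \citep[Chapter 11]{LT91}.

\begin{Lem}\label{Lchain}
Let $X(\theta)=\sum_i\xi_if_i(\theta)$, where the $f_i$ map a box $S\subset\R^p$ of diameter at most $t$ into a Hilbert space. If $\E\|X(\theta)-X(\theta')\|^2\le R^2|\theta-\theta'|^{2\gamma}$ on $S$, then for $q\ge2$ the variable $\sup_{\theta,\theta'\in S}\|X(\theta)-X(\theta')\|$ has $L^q$ norm at most $C\sqrt q\,Rt^\gamma$.
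\end{Lem}

\paragraph*{The two likelihoods} Let $\D$ be deterministic. Put $A(\theta)=V(\theta)/\lambda^2$ and
\[
W(f)=\frac1{\sqrt n}\sum_i\xi_if(x_i),\qquad k_{i,\theta}=\hat\sigma\,\Pi K_\Psi(\cdot,(x_i,\theta)),\qquad \Xi(\theta)=\frac1{\sqrt n}\sum_i\xi_ik_{i,\theta}.
\]
We have $\E|W(f)|^2=\|f\|_n^2$. Since $V(\theta)$ is the Gram matrix of the $k_{i,\theta}$,
\[
\xi^TA(\theta)\xi=\|\Xi(\theta)\|_\Psi^2/\eps^2,\qquad \tr A(\theta)=\frac1{n\eps^2}\sum_i\|k_{i,\theta}\|_\Psi^2 .
\]
Define the following functions of $\theta$:
\[
u=\frac{|\theta-\theta_0|}\eps,\quad v=\frac{\|y_\theta-y_0\|_n}\eps,\quad a=\frac{\|\delta_\theta\|_n}\eps+\sqrt{\tr A(\theta)},\quad \Gamma=\frac{|W(\delta_\theta)|+\|\Xi(\theta)\|_\Psi}\eps,
\]
and $m=(\mu_\theta-y_0)/\lambda\in\R^n$, so that $|m|\le v+a$. Let $\ell(\theta)$ and $\ell^C(\theta)$ be the actual and surrogate log-likelihoods, each minus the actual log-likelihood at $\theta_0$. Then
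\begin{align}
\ell&=-v^2/2+W(y_\theta-y_0)/\eps,\label{ell}\\
\ell^C&=\xi\cdot m-\tfrac12|m|^2+\tfrac12(\xi-m)^TA(I_n+A)^{-1}(\xi-m)-\tfrac12\log\det(I_n+A).\label{ellC}
\end{align}
The sum of the first two terms of \eqref{ellC} equals
\[
\ell+W(\delta_\theta)/\eps-\langle y_\theta-y_0,\delta_\theta\rangle_n/\eps^2-\|\delta_\theta\|_n^2/(2\eps^2).
\]
The third term lies between $0$ and $\xi^TA\xi+|m|^2\tr A$, and $0\le\log\det(I_n+A)\le\tr A$. Hence
\begin{equation}\label{Delta}
|\ell^C-\ell|\le\Gamma+\Gamma^2+av+a^2\big(1+(v+a)^2\big).
\end{equation}

\paragraph*{End of the proof} Put $\eta=P/\eps$. Since $L\ge1$, the hypothesis makes $\eta$ small, and in particular $P\le\eps$. The reproducing property and \eqref{sigma} give $|\delta(x_i,\theta)|\le BP$ and $\|k_{i,\theta}\|_\Psi\le BP$, so $a\le2B\eta$. By A2, the maps that send $\theta$ to $y(x_i,\theta)$, $\delta(x_i,\theta)$ and $k_{i,\theta}$ are $\gamma$-H\"older with constant $C$.

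Divide $\T$ into $N\le CP^{-p/\gamma}$ cubes of diameter at most $P^{1/\gamma}$. On each cube $v$ varies by at most $C$. By Lemma \ref{Lchain}, the supremum over one cube of
\[
1+\frac\Gamma\eta+\frac{|W(y_\theta-y_0)|}{\eps(1+v)}
\]
has $L^q$ norm at most $C\sqrt q$. The supremum $G$ over $\T$ therefore has $L^q$ norm at most $CN^{1/q}\sqrt q$. Taking $q=4+\log N$ gives $\E G^4\le CL^2$. From \eqref{ell} and \eqref{Delta},
\[
|\ell+v^2/2|\le G(1+v),\qquad |\ell^C-\ell|\le C\eta(G+v)+C\eta^2(G+v)^2 .
\]
As $\eta$ is small, both $\ell$ and $\ell^C$ are at most $-v^2/4+CG^2$ everywhere, and at least $-CG^2$ on $\{v\le1\}$. For $Q=\pi_z$ and for $Q=\pi^C$, this gives
\[
\int e^{v^2/4}\,\dd Q\le e^{CG^2}/\pi\{v\le1\}\le e^{CG^2+L}.
\]
Markov's inequality then yields $\int v^4\,\dd Q\le C(G^2+L)^2$. By Lemma \ref{LKL},
\[
\E\,\KL(\pi_z\|\pi^C)\le C\eta^2L+C\eta^4L^2\le C\eta^2L.\tag*{$\square$}
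\]

\section*{Proof of the lower bounds in Proposition \ref{P2}}

We prove that $\mathcal R_k(M)\ge c\min(1,\rho_k)$ by averaging over a finite family of codes.

\paragraph*{A family of codes} Fix smooth functions $\varphi_1,\dots,\varphi_p$ on $\X$ with disjoint supports, such that $\varphi_i=1$ on a cube $O_i$. Let $y^\circ(x,\theta)=\sum_i\theta^{(i)}\varphi_i(x)$, where the $\theta^{(i)}$ are the coordinates of $\theta$.

Put $H=c_1M^{-1/(d+p)}$ if $k=1$ and $H=c_1M^{-1/d}$ if $k=2,3$, with $c_1$ small. Once $c_1$ is fixed, we choose the constants in the range of $M$ so that $H$ is small and $H\ge C\max(\eps,n^{-1/d})$ with $C$ large. In particular $n$ is large, and A6 gives $\|y^\circ_\theta-y^\circ_{\theta'}\|_n\ge c|\theta-\theta'|$.

Place $N_0\asymp H^{-d}$ disjoint open cubes $I_j$ of side $H$ in $O_1$. For $k=2,3$ we may assume $N_0\ge10M$. Let $\psi_j$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, supported in $I_j$ and equal to $1$ on the concentric cube of side $H/2$. By A6,
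\[
\|\psi_j\|_n^2\asymp\langle\psi_j,1\rangle_n\asymp H^d .
\]
Choose $\theta_0$ such that $S_0=\theta_0+(-2H,2H)^p\subset\T$. Let $\chi$ be smooth, supported in $(-2,2)^p$ and equal to $1$ on $[-1,1]^p$. For $\omega\in\{-1,1\}^N$ and $0<\beta\le H^\alpha$, set
\[
y^\omega(x,\theta)=y^\circ(x,\theta)+\beta\,g\Big(\frac{\theta-\theta_0}H\Big)\sum_{j=1}^N\omega_jf_j(x).
\]
Here $g(t)$ is either $\chi(t)$ or $t^{(1)}\chi(t)$. The $f_j$ are combinations of the bumps with bounded coefficients, and they have disjoint supports. They are specified below.

The perturbation is supported on a set of volume at most $CH^p$, and its derivatives of order $i$ are bounded by $C\beta H^{-i}$. By interpolation between integer orders, its Sobolev norm of order $s$ is at most $C\beta H^{p/2-s}=C\beta H^{-\alpha}\le C$. Its gradient in $\theta$ is at most $CH^{\alpha-1}$, which is small. Hence each pair $(y^\omega,\theta_0)$ satisfies A3 and A7. We draw $\omega$ uniformly.

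Put $U=\theta_0+[-\eps,\eps]^p$, $w=(\theta^{(1)}-\theta_0^{(1)})/\eps$ and $\zeta_j=\langle f_j,z-y^\circ_0\rangle_n$. As the $f_j$ have disjoint supports, the only part of $-\|z-y^\omega_\theta\|_n^2/(2\eps^2)$ that depends on $\omega$ for given $z$ is
\begin{equation}\label{part}
\frac\beta{\eps^2}\,g\Big(\frac{\theta-\theta_0}H\Big)\sum_j\omega_j\big(\zeta_j-\eps w\langle f_j,1\rangle_n\big).
\end{equation}
When $g=t^{(1)}\chi$ we shall require $\langle f_j,1\rangle_n=0$. In both cases, the restriction of the APD to $U$ is then proportional to $e^{Tw}\varpi_z(\dd\theta)$, where $\varpi_z$ does not depend on $\omega$ and
\[
T=\sum_jt_j\omega_j,\qquad
t_j=\begin{cases}-\beta\langle f_j,1\rangle_n/\eps&\text{if }g=\chi,\\ \beta\zeta_j/(\eps H)&\text{if }g=t^{(1)}\chi.\end{cases}
\]
Taking $\theta=\theta_0$ in \eqref{part} shows that the signs are independent given $z$, with log-odds
\begin{equation}\label{odds}
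2g(0)\beta\zeta_j/\eps^2,\qquad\text{where}\quad \zeta_j=g(0)\beta\omega_j\|f_j\|_n^2+\eps W(f_j).
\end{equation}

\begin{Lem}\label{Lred}
Fix a procedure, $r\in(0,1]$ and $c_0>0$. Suppose that every function $\hat T$ of $z$, the seed and the runs satisfies $\PP(|\hat T-T|\ge c_0r)\ge c_0$. Then $\E\,\KL(\pi_z\|Q)\ge cr^2$, where $c$ also depends on $c_0$.
\end{Lem}
\begin{proof}
By Lemma \ref{Lchain}, the event $\sup_\theta|W(\nabla y^\omega_\theta)|\le C$ has probability at least $1-c_0/2$ for $C$ large. On this event, \eqref{ell} and A7 give $-Cu^2-Cu\le\ell\le-cu^2+Cu$. The Lebesgue density of the APD on $U$ then lies between $c\eps^{-p}$ and $C\eps^{-p}$.

Let $U_\pm=U\cap\{\pm w>0\}$ and
\[
\Phi(t)=\log\int_{U_+}e^{tw}\dd\varpi_z-\log\int_{U_-}e^{tw}\dd\varpi_z .
\]
This is an increasing bijection of $\R$, and $\Phi(T)=\log(\pi_z(U_+)/\pi_z(U_-))$. Its derivative is the difference of the tilted means of $w$ on $U_+$ and on $U_-$. On the event above, the density bounds give $\Phi'\ge c$ on $[T-1,T+1]$ and $\pi_z(U_\pm)\ge c$.

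We may assume that $Q(U_\pm)>0$ almost surely, since otherwise the risk is infinite. Take $\hat T=\Phi^{-1}\big(\log(Q(U_+)/Q(U_-))\big)$. With probability at least $c_0/2$, the event above holds and $|\Phi(\hat T)-\Phi(T)|\ge cr$. In that case $|\log(Q(U_\pm)/\pi_z(U_\pm))|\ge cr$ for one of the two signs, hence $|Q(U_\pm)-\pi_z(U_\pm)|\ge cr$. Pinsker's inequality concludes.
\end{proof}

\paragraph*{Classes 1 and 2} We can arrange that the procedure never runs the code in $I_j\times S_0$, for a deterministic set of at least $N_0/2$ indices $j$. In class 2 this holds because at most $M$ cubes $I_j$ contain an allowed control value. In class 1, $\T$ contains at least $cH^{-p}$ disjoint open cubes of side $4H$. One of them contains the parameter value of at most $CMH^p\le N_0/2$ design points if $c_1$ is small, and we take it as $S_0$.

Let $N=1$, let $f_1$ be the sum of the corresponding $\psi_j$, and take $g=\chi$ and $\beta=\min(H^\alpha,\eps)$. Then $\|f_1\|_n\asymp\langle f_1,1\rangle_n\asymp1$, and the runs carry no information on $\omega_1$. By \eqref{odds}, with probability at least $3/4$ both signs have conditional probability at least $c$ given $z$. Any $\hat T$ is at distance at least $|t_1|\asymp\beta/\eps$ from one of the two values $\pm t_1$. Lemma \ref{Lred} gives the lower bound $c\min(1,H^{2\alpha}/\eps^2)\asymp\min(1,\rho_k)$.

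\paragraph*{Class 3} Suppose that $N\ge4M$ and let $r\in(0,1]$. Call $j$ \emph{good} if both values of $\omega_j$ have conditional probability at least $c$ given $z$, and $cr/\sqrt N\le|t_j|\le Cr/\sqrt N$. This property depends only on $z$. We claim that Lemma \ref{Lred} applies if each index is good with probability at least $3/4$.

By Markov's inequality, at least $N/2$ indices are good with probability at least $1/2$. Work on this event. A run depends on at most one sign, and we reveal that sign to the procedure. Given $z$ and the seed, the signs are independent. Revealing some of them adaptively leaves the others independent, with unchanged laws. At least $N/4$ good signs remain hidden, and we condition on all the other signs as well. Then $X=T-\hat T$ is a constant plus a sum of between $N/4$ and $N$ independent centered terms, each bounded by $Cr/\sqrt N$ and of variance at least $cr^2/N$. The sum has variance at least $cr^2$ and fourth moment at most $Cr^4$. Whatever the constant is, it follows that $\E X^2\ge cr^2$ and $\E X^4\le C(\E X^2)^2$, conditionally. The Paley--Zygmund inequality gives $\PP(|X|\ge cr)\ge c$, which proves the claim.

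We apply the claim to two families.
\begin{itemize}
\item Take $N=N_0$, $f_j=\psi_j$, $g=\chi$ and $\beta=\min(H^\alpha,\eps H^{-d/2})$. Then $\beta\|f_j\|_n\le C\eps$, so the log-odds \eqref{odds} is bounded when $|W(f_j)|\le2\|f_j\|_n$. This has probability greater than $3/4$. Moreover $|t_j|\asymp\beta H^d/\eps\asymp r/\sqrt N$, with $r=\min(1,H^{\nu+d}/\eps)$.
\item Take $N=\lfloor N_0/2\rfloor$, $g=t^{(1)}\chi$, $\beta=H^\alpha$ and
\[
f_j=\psi_{2j-1}-\frac{\langle\psi_{2j-1},1\rangle_n}{\langle\psi_{2j},1\rangle_n}\,\psi_{2j}.
\]
Since $g(0)=0$, the signs are uniform given $z$, and $t_j=H^{\alpha-1}W(f_j)$. With probability greater than $3/4$, the ratio $|W(f_j)|/\|f_j\|_n$ lies in $[1/10,2]$. In that case $|t_j|\asymp r/\sqrt N$, with $r=H^{\alpha-1}$.
\end{itemize}
Therefore $\mathcal R_3(M)\ge c\max\{\min(1,H^{2\nu+2d}/\eps^2),H^{2\alpha-2}\}\ge c\min(1,\rho_3)$.\hfill$\square$

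\section*{Proof of Proposition \ref{P3}}

\paragraph*{Local accuracy of the emulator} We say that $\D$ \emph{resolves $\theta$ at scale $H$} if $\theta$ lies in a closed dyadic cube $S\subset\T$ of some side $H'\le H$ such that every closed cube of side $H'/k_*$ in $\X\times S$ meets $\D$. The next lemma is a local form of the estimates for functions with scattered zeros \citep{NWW05}.

\begin{Lem}\label{Lloc}
Suppose that $\D$ resolves $\theta$ at scale $H\ge n^{-1/d}$, and that $f$ vanishes on $\D$. Then, for $j=0,1,2$,
\[
\sup_{x\in\X}|\nabla^jf(x,\theta)|\le CH^{\nu-j}\|f\|_\Psi,\qquad \|\nabla^jf_\theta\|_n\le CH^{\alpha-j}\|f\|_\Psi .
\]
\end{Lem}
\begin{proof}
Let $|f|_{s,\Omega}$ be the Sobolev--Slobodeckij seminorm of order $s$ on $\Omega$. On the unit cube, there is a polynomial of degree less than $s$ within $C|f|_s$ of $f$ in Sobolev norm \citep{DS80}, and hence in $C^2$ norm. Suppose that $f$ has a zero in every closed subcube of side $1/k_*$. The polynomial is then at most $C|f|_s$ at these zeros, and so everywhere, by the choice of $k_*$. Thus $\|f\|_{C^2}\le C|f|_s$.

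For each dyadic cube $I\subset\X$ of side $H'$, rescaling gives $\sup_{I\times S}|\nabla^jf|\le CH^{\nu-j}|f|_{s,I\times S}$. This proves the first bound. By A6, each $I$ contains at most $CnH^d$ field locations. Since $\sum_I|f|_{s,I\times S}^2\le C\|f\|_\Psi^2$, the second bound follows.
\end{proof}

Suppose first that $\D$ is deterministic and resolves every $\theta$ at scale $Cr_0$. Since $h\le c$, Lemma \ref{Lloc} makes $\delta$ and $\nabla\delta$ uniformly as small as we wish. With A7, we obtain
\begin{equation}\label{ident}
\|\mu_\theta-\mu_0\|_n\ge\kappa|\theta-\theta_0|/2 .
\end{equation}
We also have the identity
\begin{equation}\label{LS}
\|z-\mu_\theta\|_n^2-\|z-\mu_0\|_n^2=\|\mu_\theta-\mu_0\|_n^2-2\eps W(\mu_\theta-\mu_0)+2\langle\delta_0,\mu_\theta-\mu_0\rangle_n .
\end{equation}
It is nonpositive at a minimizer $\hat\theta$, so $|\hat\theta-\theta_0|\le C\eps\sup_\theta|W(\nabla\mu_\theta)|+C\|\delta_0\|_n$. As $\|\mu\|_{C^2}\le C$, Lemma \ref{Lchain} gives
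\begin{equation}\label{pilot}
\|\hat\theta-\theta_0\|_{L^q}\le C_q(\eps+\|\delta_0\|_n)\qquad\text{for all }q\ge1 .
\end{equation}

Until the last paragraph, $\D$ is deterministic and satisfies, for some $Z\ge1$,
\begin{equation}\label{cond}
|\D|\ge ch^{-d},\qquad \D\text{ resolves every }\theta\text{ at scale }C\min\{r_0,\ h(Z+u)\}.
\end{equation}
For a random variable $X$ and a number $t$, we write $X\preceq t$ if for every $q\ge1$ there are constants $C_q,K_q$ such that $\|X\|_{L^q}\le C_qZ^{K_q}t$. Such bounds can be added, multiplied and raised to positive powers. The variable $X$ may involve a draw of $\theta$ from one of the posterior distributions.

By \eqref{sigma}, $\hat\sigma\le Ch^{d/2}$. The norms $\|k_{i,\theta}\|_\Psi$ and $\|k_{i,\theta}-k_{i,\theta'}\|_\Psi$ equal $\hat\sigma$ times the suprema of $|f(x_i,\theta)|$ and $|f(x_i,\theta)-f(x_i,\theta')|$ over the $f$ that vanish on $\D$ and have $\|f\|_\Psi\le1$. Lemma \ref{Lloc} therefore gives
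\begin{equation}\label{local}
\|\nabla^j\delta_\theta\|_n\le Ch^{\alpha-j}(Z+u)^\alpha\quad(j=0,1,2),\qquad a\le C\,\frac{h^\alpha}\eps(Z+u)^\alpha .
\end{equation}
Define
\[
G=1+\sup_\theta\big(|W(\nabla y_\theta)|+|W(\nabla\mu_\theta)|\big)+\sup_\theta\frac{|W(\delta_\theta)|+\|\Xi(\theta)\|_\Psi+h|W(\nabla\delta_\theta)|}{h^\alpha(Z+u)^{\alpha+2}} .
\]
We claim that $\|G\|_{L^q}\le C_q$. The first supremum is handled by Lemma \ref{Lchain} and the $C^2$ bounds. For the second, let $R\ge Z$ and consider the box $\T\cap(\theta_0+[-R\eps,R\eps]^p)$, whose diameter is at most $CRh$. By Lemma \ref{Lloc}, on this box each of the three processes in the numerator has $L^2$ norm at most $Ch^\alpha R^\alpha$, and is Lipschitz in $L^2$ with constant $Ch^{\alpha-1}R^\alpha$. By Lemma \ref{Lchain}, its supremum has $L^q$ norm at most $C_qh^\alpha R^{\alpha+1}$. The shell $R/2\le Z+u\le R$ thus contributes at most $C_q/R$. Summing over $R=2Z,4Z,\dots$ proves the claim.

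\paragraph*{Concentration of the posterior distributions}

\begin{Lem}\label{Lsand}
Let $Q\propto e^f\pi$, where $-Cu^2-Ru\le f\le-cu^2+Ru$ for some $R\ge1$. Then $\int u^q\,\dd Q\le C_qR^q$ for all $q\ge1$.
\end{Lem}
\begin{proof}
Restricting to $\{u\le1\}$ shows that the normalizing constant is at least $c\eps^pe^{-R}$. For $u\ge CR$ we have $f\le-cu^2/2-R$. By A5, this region contributes at most $C_q$ to the integral.
\end{proof}

By \eqref{ell} and A7, the lemma applies to $\ell$ with $R=G$. Hence $u\preceq1$ when $\theta$ is drawn from the APD. For the SPD, the matrix $V(\theta)$ can flatten the likelihood far from $\theta_0$. We therefore use a testing argument in the manner of \citet{Sch65}.

\begin{Lem}\label{LSPD}
Under \eqref{cond} and $h^\alpha\le C'\eps$, we have $u\preceq1$ when $\theta$ is drawn from $\pi^C$.
\end{Lem}
\begin{proof}
Let $a_0=1+a(\theta_0)$, which is at most $CZ^\alpha$ by \eqref{local}. The maps $\theta\mapsto\mu(x_i,\theta)$ and $\theta\mapsto k_{i,\theta}$ are Lipschitz with constants $C$ and $C\hat\sigma$. Thus
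\[
|m|\le a_0+Cu,\qquad \sqrt{\tr A}\le a_0+Ch^{d/2}u .
\]

\emph{The denominator.} Let $\mathcal I=\int e^{\ell^C}\dd\pi$. By \eqref{ellC}, $\ell^C\ge\xi\cdot m-|m|^2/2-\tr A/2$. For $u\le1$ this gives $\E e^{-\ell^C}\le e^{|m|^2+\tr A/2}\le e^{C_2a_0^2}$. By the Cauchy--Schwarz inequality on $\{u\le1\}$,
\begin{equation}\label{den}
\E\,\mathcal I^{-1}\le\pi\{u\le1\}^{-2}\int_{u\le1}\E e^{-\ell^C}\dd\pi\le C\eps^{-p}e^{C_2a_0^2}.
\end{equation}

\emph{The numerator.} Let $E_\theta$ be the event $\{u\ge C_3(a_0^2+G)\}$, where $C_3$ is large. It is empty unless $u\ge C_3a_0^2$, which we now assume. Let $\mathbf w\in\R^n$ be the unit vector in the direction of $\mu_\theta-\mu_0$. By \eqref{ident},
\[
m\cdot\mathbf w\ge\kappa u/2-a_0\ge3\kappa u/8,
\]
whereas on $E_\theta$
\[
\xi\cdot\mathbf w=\frac{W(\mu_\theta-\mu_0)}{\|\mu_\theta-\mu_0\|_n}\le\frac{2G}\kappa\le\frac{\kappa u}8 .
\]
As a function of $\xi$, $e^{\ell^C(\theta)}$ is the density of $\mathcal N(m,I_n+A)$ with respect to $\mathcal N(0,I_n)$. Under the former law, $\xi\cdot\mathbf w$ has mean $m\cdot\mathbf w$ and variance at most $1+\tr A\le C(a_0^2+h^du^2)$. The Gaussian tail bound gives
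\[
\E\big[e^{\ell^C(\theta)}\mathbf 1_{E_\theta}\big]\le e^{-c_2u^2/a_0^2}+e^{-c_2h^{-d}},
\]
with $c_2$ independent of $C_3$. Put $\mathcal I_q=\int u^{2q}\mathbf 1_{E_\theta}e^{\ell^C}\dd\pi$, and enlarge $C_3$ so that $c_2C_3^2/2\ge C_2$. Integrating over $u\ge C_3a_0^2$ and using $u\le\sqrt p/\eps$, we get
\begin{equation}\label{num}
\E\,\mathcal I_q\le C_q\eps^pa_0^{2q+p}e^{-C_2a_0^2}+C_q\eps^{-2q}e^{-c_2h^{-d}} .
\end{equation}

\emph{Conclusion.} Splitting according to $E_\theta$ and applying the Cauchy--Schwarz inequality twice,
\[
\E\int u^q\,\dd\pi^C\le C_3^q\,\E(a_0^2+G)^q+\big(\E\,\mathcal I_q\cdot\E\,\mathcal I^{-1}\big)^{1/2}.
\]
Recall that $1/\eps\le C'h^{-\alpha}$. If $C_2a_0^2\le c_2h^{-d}/2$, then \eqref{den} and \eqref{num} bound the product by $C_qa_0^{2q+p}$. Otherwise $u\le\sqrt p/\eps\le Ca_0^{2\alpha/d}$ on all of $\T$. In both cases the moment is bounded by a constant times a power of $Z$.
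\end{proof}

\paragraph*{The SPD of a deterministic design} Put $\eta=h^\alpha/\eps\le C'$, and draw $\theta$ from the APD or from the SPD. Then $u\preceq1$ and $v\le Cu$. By \eqref{local} and the definition of $G$, we have $a\preceq\eta$ and $\Gamma\preceq\eta$. Hence \eqref{Delta} gives $\ell^C-\ell\preceq\eta$. Lemma \ref{LKL} and Jensen's inequality yield
\begin{equation}\label{resC}
\KL(\pi_z\|\pi^C)\preceq h^{2\alpha}/\eps^2 .
\end{equation}
A design with covering distance at most $h$ has at least $ch^{-(d+p)}$ points and meets every closed cube of side $2h$. It therefore satisfies \eqref{cond} with $Z=1$. This proves (i).

\paragraph*{The correction for a deterministic design} Apply Steps 1--3 of Algorithm 2 to the GPE of $\D$. Put $\varrho=h^{\nu+d}/\eps+h^{\alpha-1}$, which is bounded under the hypothesis of (iii). We first show that, with $b$ as in \eqref{bias},
\begin{equation}\label{Gprime}
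G':=|\hat b-b(\theta_0)|/\eps\preceq\varrho .
\end{equation}
By \eqref{pilot} and \eqref{local}, $|\hat\theta-\theta_0|\preceq\eps+h^\alpha$. At this step we use the following condition, which implies the bound $Ch(Z+u)$ in \eqref{cond} because $\eps\le h$, and which is verified for our designs below:
\begin{equation}\label{cond2}
\D\text{ resolves every }\theta\text{ at scale }2(hZ+|\theta-\theta_0|).
\end{equation}
All points of the segment from $\theta_0$ to $\hat\theta$ are then resolved at scale $\hat H=2(hZ+|\hat\theta-\theta_0|)\preceq h$. On this segment $|\nabla b|\le C(\|\nabla\delta_\theta\|_n+\|\delta_\theta\|_n)\le C(\hat H^{\alpha-1}+\hat H^\alpha)$. Since $2\alpha-1\ge\nu+d$, we get
\[
|b(\hat\theta)-b(\theta_0)|\preceq h^{\alpha-1}(\eps+h^\alpha)\le\eps\varrho .
\]
Given $z$, the vector $\hat b$ is an average of $M'\ge h^{-d}$ independent terms with mean $b(\hat\theta)$. By Lemma \ref{Lloc}, these terms have $L^2$ norm at most $C\hat H^\alpha$ and are bounded by $C\hat H^\nu$. Bernstein's inequality bounds the conditional $L^q$ norm of $\hat b-b(\hat\theta)$ by $C_q(\hat H^\alpha h^{d/2}+\hat H^\nu h^d)$. Hence $|\hat b-b(\hat\theta)|\preceq h^{\nu+d}$, and \eqref{Gprime} follows.

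By \eqref{LS}, we have $\pi^*\propto e^{\ell^*}\pi$ with
\[
\ell^*=-\frac{\|\mu_\theta-\mu_0\|_n^2}{2\eps^2}+\frac{W(\mu_\theta-\mu_0)}\eps+\frac{\hat b\cdot(\theta-\theta_0)-\langle\delta_0,\mu_\theta-\mu_0\rangle_n}{\eps^2}.
\]
By Taylor's formula for $\mu$, the last term is at most $G'u+C\|\delta_0\|_nu^2$ in absolute value. As $\|\delta_0\|_n$ is small, \eqref{ident} shows that Lemma \ref{Lsand} applies with $R=G+G'$. Thus $u\preceq1$ under $\pi^*$.

Now subtract \eqref{ell}, and use $(\mu_\theta-\mu_0)-(y_\theta-y_0)=\delta_\theta-\delta_0$. Integrating the bounds on $\|\nabla\delta\|_n$ and $W(\nabla\delta)$ along the segment from $\theta_0$ to $\theta$ gives
\begin{align*}
|\ell^*-\ell|&\le\frac{Cu\|\delta_\theta-\delta_0\|_n}\eps+\frac{|W(\delta_\theta-\delta_0)|}\eps+G'u+C\|\delta_0\|_nu^2\\
&\le Ch^{\alpha-1}(Z+u)^{\alpha+2}(u^2+Gu)+G'u .
\end{align*}
This is $\preceq\varrho$ under both $\pi_z$ and $\pi^*$. By Lemma \ref{LKL}, every deterministic design that satisfies \eqref{cond} and \eqref{cond2} has
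\begin{equation}\label{resStar}
\KL(\pi_z\|\pi^*)\preceq\varrho^2 .
\end{equation}

\paragraph*{The adaptive design} For a deterministic sequence $\mathbf t=(t_1,\dots,t_j)$ with $t_i\in r_i\mathbb Z^p\cap\T$, put
\[
\D(\mathbf t)=\D_0\cup\bigcup_{i\le j}\mathbf F(t_i,r_i),\qquad Z(\mathbf t)=1+\max_{i\le j}|t_i-\theta_0|/r_i ,
\]
with $Z=1$ for the empty sequence. Algorithm 1 produces $\D_j=\D(\hat{\mathbf t}_j)$, where $\hat{\mathbf t}_j=(\tau_1,\dots,\tau_j)$.

The design $\D_0$ resolves every point at scale $2r_0$. The design $\mathbf F(\tau,r)$ resolves $\theta$ at scale $2\max(r,|\theta-\tau|)$. To see this, take the smallest number $2^{-l}\ge\max(r,|\theta-\tau|_\infty)$. A dyadic cube $S$ of side $2^{-l}$ that contains $\theta$ lies within $2^{1-l}$ of $\tau$ in supremum norm, so $\Lambda_l\cap(\X\times S)\subset\mathbf F(\tau,r)$. Consequently, $\D(\mathbf t)$ resolves $\theta_0$ at scale $2r_jZ(\mathbf t)$. For $j=J$, it satisfies \eqref{cond} and \eqref{cond2} with $Z=Z(\mathbf t)$.

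We use the following selection principle. Suppose that $\|Z(\hat{\mathbf t}_j)\|_{L^q}\le C_q$ for all $q$. Let $X_{\mathbf t}$ be random variables such that $X_{\mathbf t}\preceq\rho$ with $Z=Z(\mathbf t)$, with constants that do not depend on $\mathbf t$. Then
\begin{equation}\label{select}
\|X_{\hat{\mathbf t}_j}\|_{L^q}\le C_q\,\rho\qquad\text{for all }q .
\end{equation}
Indeed, Markov's inequality gives $\PP(\hat{\mathbf t}_j=\mathbf t)\le C_{q'}Z(\mathbf t)^{-2q'}$ for every $q'$. By the Cauchy--Schwarz inequality,
\[
\E|X_{\hat{\mathbf t}_j}|^q\le\sum_{\mathbf t}\big(\E|X_{\mathbf t}|^{2q}\big)^{1/2}\,\PP(\hat{\mathbf t}_j=\mathbf t)^{1/2}\le C_{q,q'}\,\rho^q\sum_{\mathbf t}Z(\mathbf t)^{qK_{2q}-q'} .
\]
At most $(CR)^{pJ}$ sequences satisfy $Z(\mathbf t)\le R$, so the last sum is bounded by a constant when $q'$ is large. No independence between $X_{\mathbf t}$ and $\hat{\mathbf t}_j$ is needed.

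It remains to prove the moment bounds on $Z(\hat{\mathbf t}_j)$, which we do by induction. The case $j=0$ is trivial. Let $j<J$, and let $\hat\theta(\mathbf t)$ be the least squares estimate for the GPE of $\D(\mathbf t)$. Lemma \ref{Lloc} and \eqref{pilot} give
\[
\|\hat\theta(\mathbf t)-\theta_0\|_{L^q}\le C_q\big(\eps+r_j^\alpha Z(\mathbf t)^\alpha\big)\le C_q\,r_{j+1}Z(\mathbf t)^\alpha,
\]
because $\eps\le h\le r_{j+1}$ and $\alpha>2$. By \eqref{select}, $\|\hat\theta(\hat{\mathbf t}_j)-\theta_0\|_{L^q}\le C_qr_{j+1}$. Rounding moves this point by at most $\sqrt p\,r_{j+1}$, which completes the induction. The number $J$ of steps depends only on $d$ and $p$, so the constants stay bounded.

Finally, applying \eqref{select} with $j=J$ to \eqref{resC} proves (ii), and applying it to \eqref{resStar} proves (iii).\hfill$\square$

\end{document}
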